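# A Short Proof of the Prior-Free Error Bound for Semi-Supervised Learning under Class Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*— Semi-supervised learning (SSL) can degrade when the unlabeled data include categories that have no labeled examples. The BOOM framework of Du et al. studies this effect through the SSL error. It proceeds from an empirical bound, through two moment lemmas and a concentration bound, to its main result, a prior-free bound. We prove the prior-free bound directly in two elementary steps, using neither the intermediate results nor probability. The conclusion is stronger than the original: it holds for every sample, the constant $3H$ becomes $H$, and the pseudo-labeling term and both confidence terms disappear. The new constant is optimal. Independently, we give short proofs of sharper empirical and concentration bounds in the noise-free setting. Examples show that the original empirical bound needs an assumption of this kind, and that the Lipschitz constants in the original concentration bound need correction.**

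***Index Terms*—Semi-supervised learning, class distribution mismatch, SSL error, Lipschitz weights.**

## I. Introduction

Labels are often the most expensive part of a training set, and semi-supervised learning (SSL) saves on them by using unlabeled instances. When those instances are gathered without inspection, some belong to none of the target categories. A camera installed to tell foxes from badgers, for example, also records deer. This situation is called class distribution mismatch. A common response is to give each unlabeled instance a pseudo-label and a weight, and then minimize the weighted loss.

Du et al. [1] analyze this procedure in their Bi-Objective Optimization Mechanism (BOOM). Their central quantity is the SSL error, which compares the learned model's loss on the contaminated sample with the optimal model's loss on the clean sample. They bound it in three stages, ending with the prior-free bound [1, Theorem 3]. We treat this as their main theorem, since it concludes the analysis and is the result from which they derive their algorithm.

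This paper shows that the earlier stages can be bypassed. The weight function is Lipschitz and equals $\epsilon$ on the labeled data, so no weight exceeds $M=\epsilon+\lambda^w(\hat D-\xi)$. Here $\lambda^w$ is the Lipschitz constant and $\hat D-\xi$ bounds the distance to the labeled data. For a loss bounded by $H$, both empirical losses therefore lie in $[0,HM]$ and differ by at most $HM$. The bound of [1] is at least $3HM$.

Our contributions are the following.

i) We prove the prior-free bound at full strength from a subset of its hypotheses, in a deterministic form with an optimal constant (Theorem 3).

ii) We give short proofs of noise-free versions of the two earlier bounds (Theorems 1 and 2). Theorem 3 uses neither.

iii) We show by example that those two earlier bounds fail without qualification, which makes an independent proof of the main theorem useful.

Section II discusses earlier work, and Section III states the results. Section IV draws consequences for algorithm design, Section V gives the examples, and Section VI concludes. The complete proof of the main theorem is Appendix I.

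## II. Related Work

This section recalls the methods that the bounds describe and the closest theoretical arguments.

### A. SSL under Class Distribution Mismatch

Methods for mismatched data limit the influence of suspicious instances through soft weights [2] or confidence thresholds [3]. Weight-aware distillation [4], the predecessor of BOOM, computes both pseudo-labels and weights from nearby labeled instances in a learned representation.

### B. Theory of SSL

The division of the SSL error into a pseudo-labeling error and an invasion error is due to [4] and is developed in [1]. These analyses are close to the core-set argument of Sener and Savarese [5]. That argument compares each instance with a labeled neighbor, bounds an expected loss through Lipschitz class probabilities, and applies Hoeffding's inequality [6].

Equilbey [7] re-examines the core-set bound. That work gives deterministic versions, keeps mean distances in place of the covering radius, and compares the bounds with the range of the loss. Our proof of Theorem 3 is in the same spirit, although [7] does not treat the SSL error. The case distinction in our proof of Theorem 2 also appears in [7, Sec. 3.2]. The Lipschitz weight function and the factor $\lambda^w(\hat D-\xi)+\hat\epsilon$ come from [1]. Our observation is that controlling the weights already proves the whole prior-free bound.

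We know of no proof of that bound besides the one in [1]. The appendices of [1] were unavailable to us, so our comparison is with the route described in its main text.

## III. Upper Bounds for SSL Error

Subsections III-A and III-B fix the setting and recall the bounds of [1]. Subsections III-C, III-D and III-E give their counterparts, numbered as in [1].

### A. Preliminaries and Problem Definition

**Preliminaries.** The instances $\boldsymbol x_1,\dots,\boldsymbol x_n$ lie in a Euclidean space, and $1\le m\le s<n$. The first $s$ belong to the target space $\mathcal X$ and have true labels $\boldsymbol y_i\in\mathcal Y\subseteq\mathbb R^K$. Only the first $m$ labels are observed. The instances with $i>s$ belong to a space $\mathcal X_u$ of unknown categories.

Each instance has a pseudo-label $\hat{\boldsymbol y}_i\in\mathcal Y$ and a weight $w_i\ge0$. For $i\le m$, we have $\hat{\boldsymbol y}_i=\boldsymbol y_i$ and $w_i=\epsilon>0$. The loss is $\ell:\mathcal Y\times\mathcal Y\to[0,H]$. Table I lists the derived notation.

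TABLE I: Derived notation.

| Symbol | Definition |
|---|---|
| $\hat\epsilon$ | $n\epsilon/s$, which is at least $\epsilon$ |
| $\kappa$ | $2$ |
| $d_i$ | $\min_{j\le m}\lVert\boldsymbol x_i-\boldsymbol x_j\rVert_2$ |
| $\bar d$ | $\frac1n\sum_{i\le n}d_i$ |
| $c_N$ | $\sqrt{\log(2/\delta)/(2N)}$, where $0<\delta<1$ |

**Problem Definition.** The losses on the contaminated sample $P$ and the clean sample $S$ are

$$\hat{\mathcal L}_P(h)=\frac1n\sum_{i\le n}w_i\,\ell(h(\boldsymbol x_i),\hat{\boldsymbol y}_i),\qquad \hat{\mathcal L}_S(h)=\frac{\epsilon}{s}\sum_{i\le s}\ell(h(\boldsymbol x_i),\boldsymbol y_i).$$

In [1] they are written $\hat{\mathcal L}_P(h;\boldsymbol w)$ and $\hat{\mathcal L}_S(h;\tilde{\boldsymbol w})$. Within a class $\mathcal H$, the model $\hat h$ minimizes $\hat{\mathcal L}_P$ for the chosen weights, which may themselves have been optimized. The model $h^*$ minimizes the target population risk $\mathcal L(h)=\mathbb E[\epsilon\,\ell(h(\boldsymbol x),\boldsymbol y)]$. The SSL error is

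$$\mathcal E=\bigl|\hat{\mathcal L}_P(\hat h)-\hat{\mathcal L}_S(h^*)\bigr|.$$

We group the hypotheses of [1] as follows.

- **(H1)** For every $\boldsymbol y$, the function $\ell(\cdot,\boldsymbol y)$ is $\lambda^l$-Lipschitz on $\mathcal Y$.
- **(H2)** The pseudo-labels are $\hat{\boldsymbol y}_i=\Phi(\boldsymbol x_i)$ with $\Phi$ being $\lambda^\mu$-Lipschitz. Each class probability $\eta_k(\boldsymbol x)$ is $\lambda^\eta$-Lipschitz, $\mathcal Y$ has diameter at most $L$, and $d_i\le D$. These conditions concern the target instances.
- **(H3)** Given the labeled data, the unlabeled weights are independent. For $m<i\le s$, they have mean $\mu_t$ and variance $\sigma_t^2$, lie in $[0,\tau_t]$, and satisfy $|w_i-\hat\epsilon|\le R$. For $i>s$, they have mean $\mu_u$ and lie in $[0,\tau_u]$.
- **(H4)** For all $i$, we have $d_i\le\hat D-\xi$ and $w_i=\Lambda(\boldsymbol x_i)$, where $\Lambda$ is $\lambda^w$-Lipschitz on $\mathcal X\cup\mathcal X_u$.

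The main text of [1] leaves independence and the identities $\hat{\boldsymbol y}_i=\Phi(\boldsymbol x_i)$ and $w_i=\Lambda(\boldsymbol x_i)$ implicit. It calls $\Lambda$ a regression function, which could also mean that $\Lambda(\boldsymbol x_i)$ is only the conditional mean of $w_i$. Proposition 1 covers that reading.

### B. Excess Risk Analysis

The excess risk telescopes as

$$\mathcal L(\hat h)-\mathcal L(h^*)=\bigl[\mathcal L(\hat h)-\hat{\mathcal L}_P(\hat h)\bigr]+\bigl[\hat{\mathcal L}_P(\hat h)-\hat{\mathcal L}_S(h^*)\bigr]+\bigl[\hat{\mathcal L}_S(h^*)-\mathcal L(h^*)\bigr].\tag{1}$$

The middle term has absolute value $\mathcal E$, for which [1] states three bounds. Put

$$\mathcal R_p=(\kappa\lambda^l\tau_tL+HR)\,c_s,\qquad \mathcal R_i=\kappa\tau_uH\,c_{n-s}.$$

**Empirical bound.** Under (H1),

$$\mathcal E\le\frac1s\sum_{i\le s}\Bigl[\kappa\lambda^lw_i\|\hat{\boldsymbol y}_i-\boldsymbol y_i\|_2+H|w_i-\hat\epsilon|\Bigr]+\frac{\kappa H}{n-s}\sum_{i>s}w_i.\tag{B1}$$

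**Sampling bias-free bound.** Under (H1)–(H3), with probability at least $1-\delta$,

$$\begin{aligned}\mathcal E\le{}&\kappa\lambda^lD\sqrt{(\mu_t^2+\sigma_t^2)(\lambda^\mu+\lambda^\eta L^2K)}\\&+H\sqrt{(\mu_t-\hat\epsilon)^2+\sigma_t^2}+\kappa H\mu_u+\mathcal R_p+\mathcal R_i.\end{aligned}\tag{B2}$$

**Prior-free bound.** Assume (H1)–(H4), with (H2) extended to $\mathcal X\cup\mathcal X_u$. Assume also that each unlabeled instance has a second labeled neighbor within distance $\hat D$, whose class differs from that of the first. Then, with probability at least $1-\delta$,

$$\mathcal E\le\Bigl(\kappa\lambda^lD\sqrt{\lambda^\mu+\lambda^\eta L^2K}+3H\Bigr)\bigl(\lambda^w(\hat D-\xi)+\hat\epsilon\bigr)+\mathcal R_p+\mathcal R_i.\tag{B3}$$

### C. Empirical Upper Bound for SSL Error

The discussion of version spaces in [1] concerns noise-free data that the optimal model fits exactly. We make this explicit for use in this subsection and the next. The main theorem does not need it.

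**Assumption 1.** *(Noise-free setting).*

*(a) We have $h^*(\boldsymbol x_i)=\boldsymbol y_i$ for $i\le s$, and $\ell(\boldsymbol y,\boldsymbol y)=0$ for every label or pseudo-label $\boldsymbol y$.*

*(b) For $i\le s$, the label $\boldsymbol y_i$ is one-hot and equals $(\eta_1(\boldsymbol x_i),\dots,\eta_K(\boldsymbol x_i))$.*

**Theorem 1.** *(Empirical bound). Under (H1) and Assumption 1(a),*

$$\mathcal E\le\underbrace{\frac{\lambda^l}{n}\sum_{m<i\le s}w_i\|\hat{\boldsymbol y}_i-\boldsymbol y_i\|_2}_{\text{Pseudo-labeling error}}+\underbrace{\frac Hn\sum_{i>s}w_i}_{\text{Invasion error}}.\tag{2}$$

*In particular, (B1) holds.*

***Remark* 1.** The bound has neither the factor $\kappa$ nor the penalty $H|w_i-\hat\epsilon|$. Its proof, in Appendix II-A, compares $\hat h$ with $h^*$ once. Subsection V-B shows that (H1) alone does not imply (B1).

### D. Sampling Bias-Free Upper Bound for SSL Error

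In the noise-free setting, each pseudo-label error can be bounded pointwise, so no moment lemma is required.

**Theorem 2.** *(Sampling bias-free bound). Under (H1)–(H3) and Assumption 1, with probability at least $1-\delta$,*

$$\mathcal E\le\lambda^lD\max\{\lambda^\mu,\lambda^\eta L\}\,\mu_t+H\mu_u+\tfrac12(\mathcal R_p+\mathcal R_i).\tag{3}$$

***Remark* 2.** The proof is in Appendix II-B. The result relates to (B2) in two ways.

**i) Corrected constants.** We have $\mu_t^2\le\mu_t^2+\sigma_t^2$ and $\max\{\lambda^\mu,\lambda^\eta L\}^2\le(\lambda^\mu)^2+(\lambda^\eta)^2L^2K$. Hence (3) implies (B2) with $\lambda^\mu$ and $\lambda^\eta$ replaced by their squares.

**ii) Printed constants.** If $\lambda^\mu\le4$ and $\lambda^\eta\le4K$, then $\max\{\lambda^\mu,\lambda^\eta L\}^2\le\kappa^2(\lambda^\mu+\lambda^\eta L^2K)$, so (3) implies (B2) as printed. In general the printed inequality is false. Rescaling the inputs by $a$ multiplies its first term by $\sqrt a$ and leaves the learning problem unchanged. Subsection V-B gives an explicit counterexample.

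### E. Prior-Free Upper Bound for SSL Error

We now state the main theorem.

**Theorem 3.** *(Prior-free bound). For every sample satisfying (H4),*

$$\mathcal E\le H(\epsilon+\lambda^w\bar d)\le H\bigl(\epsilon+\lambda^w(\hat D-\xi)\bigr).\tag{4}$$

*The last expression is at most one third of the right-hand side of (B3). In particular, (B3) holds exactly as printed, with no exceptional event.*

***Remark* 3.** The proof is in Appendix I.

**i) Hypotheses.** The proof uses none of (H1)–(H3), Assumption 1, the second labeled neighbor, or the optimality of the two models. The labels may be noisy, and $\Lambda$ may depend on the entire sample.

**ii) Sharpness.** The factor $H$ cannot be replaced by $cH$ for any $c<1$, even under all the hypotheses of [1]. See Subsection V-A.

**iii) Signs.** If signed weights are allowed and only $|\ell|\le H$ is assumed, the proof still bounds each empirical loss in absolute value by $H(\epsilon+\lambda^w\bar d)$. Then (4) holds with $2H$ in place of $H$, which also implies (B3).

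The same argument handles the other reading of $\Lambda$, as shown in Appendix II-C.

**Proposition 1.** *(Random weights). Replace the identity $w_i=\Lambda(\boldsymbol x_i)$ in (H4) by the following condition: given the instances and $\Lambda$, the weights are independent with means $\Lambda(\boldsymbol x_i)$ and obey the range bounds in (H3). Then (B3) holds with probability at least $1-\delta$.*

**Summary of Theorem 3.** The prior-free bound follows from the range of the loss and the size of the weights. Pseudo-label accuracy plays no part in it.

## IV. Application

The results indicate which bound supports each of the two design objectives of [1].

**Pseudo-label Learning.** Theorem 3 holds for arbitrary pseudo-labels, so it cannot favor one labeling rule over another. The case for accurate pseudo-labels rests on (2), whose first term vanishes when the target pseudo-labels are correct.

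**Adaptive Weighting.** Given $\lambda^w$, the bound (4) can be computed without knowing which instances belong to unknown categories. However, both (4) and (B3) are at least $H\epsilon$, while the excess risk never exceeds $H\epsilon$. Neither can certify a small excess risk when added to nonnegative bounds on the other terms of (1). The case for down-weighting unknown categories rests on the invasion terms of (2) and (3).

## V. Examples

Throughout, $K=2$, the set $\mathcal Y$ is the segment between the unit vectors $\boldsymbol e_1$ and $\boldsymbol e_2$, and $\ell(\boldsymbol y,\boldsymbol y')=\|\boldsymbol y-\boldsymbol y'\|_2/\sqrt2$. Thus $H=1$, $L=\sqrt2$ and $\lambda^l=1/\sqrt2$. The target space is $\mathcal X=\{0,a\}$, with deterministic labels $\boldsymbol e_1$ at $0$ and $\boldsymbol e_2$ at $a$. Each pseudo-label is copied from a nearest labeled instance, and the stated weights are the only admissible ones.

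### A. Sharpness of the Prior-Free Bound

Let $a=1$ and $\mathcal X_u=\{-r\}$ with $r>0$. Consider any sample in which both target points occur among the labeled data. Let $\mathcal H$ contain a single model, which is correct on $\mathcal X$ and predicts $\boldsymbol e_2$ at $-r$. Take

$$\Lambda(x)=\epsilon+\lambda^w\max\{-x,0\},\qquad D=r,\qquad \hat D=1+r,\qquad \xi=1.$$

The input space is finite and the weights are constant on each of $\mathcal X$ and $\mathcal X_u$, so all hypotheses of (B3) hold. Every target instance has loss $0$. Every unknown instance has pseudo-label $\boldsymbol e_1$ and loss $1$. Hence

$$\mathcal E=\frac{n-s}{n}(\epsilon+\lambda^wr).$$

As $n\to\infty$ with $s$ fixed, all three expressions in (4) tend to $\epsilon+\lambda^wr$.

### B. Limits of the Intermediate Bounds

Let $m=1$, $n=s+1$, $\epsilon=1$ and $\mathcal X_u=\{2\}$. Give weight $1$ to the target instances and weight $0$ to the unknown one. Then $\Phi\equiv\boldsymbol y_1$, and we may take

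$$\lambda^\mu=0,\quad \lambda^\eta=1/a,\quad D=a,\quad \mu_t=\tau_t=1,\quad \sigma_t=\mu_u=\tau_u=0,\quad R=\hat\epsilon-1=1/s.$$

**i) Failure of (B1) under (H1) alone.** Let $a=1$, and give the points $0$ and $1$ probabilities $2/3$ and $1/3$. Let $\mathcal H$ consist of the constant models $\boldsymbol e_1$ and $\boldsymbol e_2$, so that $h^*\equiv\boldsymbol e_1$. With positive probability, all target instances equal $1$. Their pseudo-labels are then correct, $\hat h\equiv\boldsymbol e_2$, and $\mathcal E=1$. The right-hand side of (B1) is $1/s$, so this deterministic inequality fails for $s\ge2$.

**ii) Failure of (B2) even under Assumption 1.** Let $a=1/200$, make the two target points equally likely, and let $\mathcal H$ contain a single model that is correct on $\mathcal X$. Then $\mathcal E=N/(s+1)$, where $N\sim\mathrm{Binomial}(s-1,1/2)$ counts the wrong target pseudo-labels. Thus $\mathcal E\to1/2$ in probability. For fixed $\delta$, the right-hand side of (B2) is

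$$\sqrt{8a}+\frac1s+\Bigl(2+\frac1s\Bigr)c_s\longrightarrow\frac15.$$

So (B2) fails with probability tending to one.

## VI. Conclusions

The prior-free bound of BOOM follows from one Lipschitz estimate and the fact that two numbers in an interval differ by at most its length. This argument needs fewer hypotheses than the original statement and gives a smaller, deterministic bound with an optimal constant. The two earlier bounds have separate short proofs once they are suitably qualified.

**Limitations.** Theorems 1 and 2 cover only the noise-free setting. Theorem 3 has no such restriction, but its bound does not tend to zero as the sample grows. Subsection V-A shows that this is unavoidable under the hypotheses of (B3).

## Appendix I. Proof of Theorem 3

Let $\boldsymbol x_j$ be a labeled instance nearest to $\boldsymbol x_i$. Since $\Lambda(\boldsymbol x_j)=w_j=\epsilon$ and $\Lambda$ is $\lambda^w$-Lipschitz,

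$$w_i=\Lambda(\boldsymbol x_i)\le\epsilon+\lambda^wd_i.\tag{5}$$

Since $0\le\ell\le H$ and $w_i\ge0$,

$$0\le\hat{\mathcal L}_P(\hat h)\le\frac Hn\sum_{i\le n}w_i\le H(\epsilon+\lambda^w\bar d),\qquad 0\le\hat{\mathcal L}_S(h^*)\le H\epsilon.$$

Both losses lie in $[0,H(\epsilon+\lambda^w\bar d)]$, so they differ by at most its length. Together with $\bar d\le\hat D-\xi$, this proves (4).

Finally, every term in (B3) is nonnegative and $\hat\epsilon\ge\epsilon$, so its right-hand side is at least $3H(\epsilon+\lambda^w(\hat D-\xi))$. ∎

## Appendix II. Proofs of the Supplementary Results

Parts B and C use Hoeffding's inequality [6] in the following form. The average of $N$ independent random variables with values in $[0,b]$ exceeds its expectation by more than $b\,c_N$ with probability at most $\delta/2$.

### A. Proof of Theorem 1

Assumption 1(a) gives $\hat{\mathcal L}_S(h^*)=0$, so $\mathcal E=\hat{\mathcal L}_P(\hat h)\le\hat{\mathcal L}_P(h^*)$. For $i\le s$,

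$$\ell(h^*(\boldsymbol x_i),\hat{\boldsymbol y}_i)=\ell(\boldsymbol y_i,\hat{\boldsymbol y}_i)-\ell(\hat{\boldsymbol y}_i,\hat{\boldsymbol y}_i)\le\lambda^l\|\hat{\boldsymbol y}_i-\boldsymbol y_i\|_2,$$

which is zero when $i\le m$. For $i>s$, the loss is at most $H$. Taking the weighted sum proves (2). Since $1/n\le\kappa/s$ and $1/n\le\kappa/(n-s)$, (B1) follows. ∎

### B. Proof of Theorem 2

Fix $m<i\le s$ and a nearest labeled instance $\boldsymbol x_j$.

- If $\boldsymbol y_i=\boldsymbol y_j$, then $\|\hat{\boldsymbol y}_i-\boldsymbol y_i\|_2=\|\Phi(\boldsymbol x_i)-\Phi(\boldsymbol x_j)\|_2\le\lambda^\mu D$.
- Otherwise, the class $k$ of $\boldsymbol x_i$ satisfies $1=\eta_k(\boldsymbol x_i)-\eta_k(\boldsymbol x_j)\le\lambda^\eta D$. Hence $\|\hat{\boldsymbol y}_i-\boldsymbol y_i\|_2\le L\le\lambda^\eta LD$.

Every pseudo-label error is therefore at most $G=\min\{L,\ D\max\{\lambda^\mu,\lambda^\eta L\}\}$.

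Condition on the labeled data. Apply Hoeffding's inequality to the target weights, with the labeled ones replaced by zero, and then to the unknown weights. With probability at least $1-\delta$, both

$$\frac1s\sum_{m<i\le s}w_i\le\mu_t+\tau_tc_s\qquad\text{and}\qquad\frac1{n-s}\sum_{i>s}w_i\le\mu_u+\tau_uc_{n-s}$$

hold. On this event, (2) gives

$$\mathcal E\le\lambda^lG\mu_t+H\mu_u+\lambda^lL\tau_tc_s+H\tau_uc_{n-s}.$$

The last two terms sum to at most $(\mathcal R_p+\mathcal R_i)/2$, which proves (3). ∎

### C. Proof of Proposition 1

Condition on the instances and $\Lambda$, and put $\hat M=\hat\epsilon+\lambda^w(\hat D-\xi)$. The labeled weights equal $\epsilon$, so $\Lambda=\epsilon$ at the labeled instances. The Lipschitz estimate in (5) then gives $\mathbb E w_i\le\hat M$ for all $i$.

For $i\le s$, the variable $v_i=\max\{w_i-\hat\epsilon,0\}$ lies in $[0,R]$ and satisfies $v_i\le w_i\le\hat\epsilon+v_i$. Apply Hoeffding's inequality to $(v_i)_{i\le s}$ and to $(w_i)_{i>s}$. With probability at least $1-\delta$,

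$$\frac1n\sum_{i\le n}w_i\le\hat\epsilon+\frac1s\sum_{i\le s}v_i+\frac1{n-s}\sum_{i>s}w_i\le3\hat M+Rc_s+\tau_uc_{n-s}.$$

On this event, both empirical losses lie in $[0,\,3H\hat M+\mathcal R_p+\mathcal R_i]$, and (B3) follows. ∎
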